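\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A short proof of the individual secrecy inner bound for the two-way wiretap channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Dai and Tang gave an achievable rate region for the discrete memoryless two-way wiretap channel under weak individual secrecy. Their proof lets the eavesdropper decode with side information, and the later proof of Hayashi and Chen uses resolvability of the multiple access channel. We prove the whole region from Markov's inequality and the weak law of large numbers. One point-to-point lemma, with a two-line proof, gives reliability when applied once and secrecy when applied twice. No multi-user decoding or covering lemma, rate splitting or Fourier--Motzkin elimination is needed. A short variation recovers the known strong secrecy version. The argument also achieves the region stated by Qi, Dai and Tang for the degraded Gaussian channel with average power constraints. We show by an example that, contrary to their converse, this Gaussian region is not always the secrecy capacity region.
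\end{abstract}

\section{Introduction}\label{Sec:Intro}

Information theoretic secrecy, which goes back to Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} for noisy channels, protects a message whatever the computing power of the eavesdropper. Shannon's two-way channel \cite{Shannon} offers a natural source of protection. The signal of each user is known to that user, but it is interference to an outside listener.

The two-way wiretap channel has been studied under two criteria. Under \emph{weak secrecy}, the leakage per channel use must vanish. Tekin and Yener \cite{TY} and El Gamal et al. \cite{EKYE} found achievable regions when the two messages are protected jointly. Qi, Dai and Tang \cite{QDT} considered \emph{individual secrecy}, which protects each message separately. Their main coding theorem \cite[Theorem 1]{QDT} is an inner bound for every discrete memoryless two-way wiretap channel, and their achievability results for particular channels are derived from it. Its proof estimates the equivocation by letting the eavesdropper decode with side information.

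Under \emph{strong secrecy}, the total leakage must vanish. Pierrot and Bloch \cite{PB} treated joint secrecy by channel resolvability. Hayashi and Chen \cite[Theorem 1]{HC} obtained the region of \cite{QDT} under strong individual secrecy, with explicit exponents, from a R\'enyi resolvability bound for the multiple access channel. This is the most direct earlier proof that we know, and the same bound underlies their recent work \cite{HC26}. Both approaches contain a step in which the two codebooks are analysed together at the eavesdropper.

This paper gives a proof without such a step. Firstly, we treat the codebook of one user as a channel state for the other user. The codebooks can then be averaged out one at a time, by the same lemma that proves reliability. Secondly, we show that a few more lines give strong secrecy for finite alphabets. Thirdly, we examine the capacity claim for the degraded Gaussian channel \cite[Theorem 5]{QDT}. Its direct part follows from our proof, but its converse is false for some parameters. The general outer bounds of \cite{QDT} are not considered here.

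The code and the elementary tools are not new. The code is the usual one with binning and channel prefixing \cite{Wyner,CK,QDT}. Averaging a likelihood sum over the codewords that were not sent is classical in channel coding \cite{Gallager}. It was used for resolvability by Hayashi \cite{Hayashi} and by Hou and Kramer \cite{HK}, and as a general one-shot method by Yassaee, Aref and Gohari \cite{YAG}. Comparing likelihoods in probability belongs to the information spectrum method \cite{Han}, which was applied to secrecy in \cite{Hayashi,BL}. Our contribution is the reduction of the two-way theorem to these point-to-point steps.

Section \ref{Sec:Model} describes the model. Section \ref{Sec:Main} states the theorem, explains the proof and compares it with the earlier ones. Section \ref{Sec:Gauss} treats the Gaussian channel, and Section \ref{Sec:Conclusion} concludes. Appendix \ref{App:Main} contains the entire proof of the main theorem and does not depend on the other appendices.

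\section{System Model}\label{Sec:Model}

Bold letters denote sequences of length $n$, logarithms are to base 2, and $|a|^+=\max\{a,0\}$. A distribution $p$, its marginals and conditionals, and their $n$-fold products are all written $p$.

The channel $p(y_1,y_2,z|x_1,x_2)$ is memoryless. User $i\in\{1,2\}$ sends $X_i$ and observes $Y_i$, and the eavesdropper observes $Z$. All alphabets are finite, except in the Gaussian case. A code of length $n$ has the following parts.
\begin{itemize}
\item Independent messages $W_1,W_2$, with $W_i$ uniform on $[1:M_i]$.
\item Two non-adaptive encoders. Encoder $i$ forms $\bX_i$ from $W_i$ and its own private randomness.
\item Two decoders. User 2 forms $\hat W_1$ from $(\bX_2,\bY_2)$, and user 1 forms $\hat W_2$ from $(\bX_1,\bY_1)$.
\end{itemize}

\begin{Definition}\label{Def:Ach}
A pair $(R_1,R_2)$ is achievable with individual secrecy if some sequence of codes satisfies, for $i=1,2$,
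\[
\tfrac1n\log M_i\to R_i,\qquad \Pr\{\hat W_i\ne W_i\}\to0,\qquad \tfrac1n I(W_i;\bZ)\to0 .
\]
The secrecy is strong if also $I(W_i;\bZ)\to0$ for $i=1,2$.
\end{Definition}

\begin{Remark}\label{Rem:Convex}
Under either criterion, the set of achievable pairs is closed, by a diagonal choice of codes. It is also convex. If two codes are run independently one after the other, the leakages add, and the error probability is at most the sum of the two error probabilities.
\end{Remark}

\section{Individual secrecy of the general two-way wiretap channel}\label{Sec:Main}

\subsection{The achievable secrecy rate region}

Let $U_1,U_2$ have finite alphabets, and consider a distribution
\begin{equation}\label{Eq:p}
p=p(u_1)\,p(u_2)\,p(x_1|u_1)\,p(x_2|u_2)\,p(y_1,y_2,z|x_1,x_2).
\end{equation}
Put $I_1=I(U_1;Y_2|X_2)$ and $I_2=I(U_2;Y_1|X_1)$. Let $\mathcal R(p)$ be the set of non-negative pairs with
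\begin{equation}\label{Eq:Region}
\begin{aligned}
R_1&\le I_1-I(U_1;Z)-|I(U_2;Z|U_1)-I_2|^+,\\
R_2&\le I_2-I(U_2;Z)-|I(U_1;Z|U_2)-I_1|^+.
\end{aligned}
\end{equation}

\begin{Theorem}[Qi, Dai and Tang \cite{QDT}]\label{Thm:Main}
For every discrete memoryless two-way wiretap channel, each pair in the closed convex hull of $\bigcup_p\mathcal R(p)$ is achievable with individual secrecy.
\end{Theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{App:Main}.
\end{IEEEproof}

The union in \cite{QDT} is taken with $|\mathcal U_i|\le|\mathcal X_i|+1$. We allow all finite alphabets, so that statement is included.

\subsection{An interpretation of the proof}

By the chain rule, the first line of \eqref{Eq:Region} says exactly that
\begin{equation}\label{Eq:Two}
I_1-R_1\ge I(U_1;Z),\qquad (I_1-R_1)+I_2\ge I(U_1,U_2;Z).
\end{equation}
Give user $i$ a random codebook $\cC_i$ with $N_i\approx2^{nI_i}$ words, in bins of size $L_i\approx2^{n(I_i-R_i)}$, and let $\cC=(\cC_1,\cC_2)$. Write $\lesssim$ for an inequality that holds with high probability up to a subexponential factor. The secrecy proof is the chain
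\begin{align*}
P(\bZ|W_1,\cC)
&\lesssim P(\bZ|\cC_2)+\frac{P(\bZ|\bU_1,\cC_2)}{L_1}\\
&\lesssim P(\bZ|\cC_2)+\frac{p(\bZ|\bU_1)}{L_1}+\frac{p(\bZ|\bU_1,\bU_2)}{L_1N_2}
\ \lesssim\ P(\bZ|\cC_2)+p(\bZ)\ \lesssim\ P(\bZ|\cC).
\end{align*}
The first step averages out the unsent words in the bin of user 1, and the second averages out those of user 2. The third is the law of large numbers, and its two fractions correspond to the two conditions in \eqref{Eq:Two}. The last holds because no distribution is likely to give an observation much more probability than the true one does. Thus knowledge of $W_1$ hardly raises the likelihood of $\bZ$.

\begin{Remark}[Comparison with the earlier proofs]
The proof in \cite{QDT} has two cases, according to whether the codebook rate of user 2 is below or above $I(U_2;Z|U_1)$. In the first case the eavesdropper decodes two codewords jointly. In the second, the codebook of user 2 is partitioned further. That proof also uses Fano's inequality, the packing lemma, a bound on $I(\bU_1,\bU_2;\bZ)$ adapted from \cite{LMSY}, and Fourier--Motzkin elimination. None of these steps occurs here.

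The proof in \cite{HC} combines a multi-transmitter resolvability bound with a Gallager-type error bound. It then passes from R\'enyi to Shannon quantities and eliminates the auxiliary rates; see also \cite[Sections III and IV]{HC26}. The R\'enyi quantities could be avoided as in \cite{HK}. Even so, that route shows that the two codebooks together make $\bZ$ nearly i.i.d. This involves a sum over pairs of codewords, and a third condition that the codebook rate of user 2 exceed $I(U_2;Z)$. Our chain keeps the term $P(\bZ|\cC_2)$ and never approximates it. It therefore needs neither the joint estimate nor the third condition. It applies even when $\bZ$ is far from i.i.d.\ given the code, for instance when $N_2=1$ and $L_1\ge2^{nI(U_1,U_2;Z)}$.
\end{Remark}

\subsection{Strong individual secrecy}

If the two averaging steps use Jensen's inequality instead of Markov's, they give the strong secrecy version as well. We do not claim the exponents of \cite{HC}.

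\begin{Theorem}[Hayashi and Chen \cite{HC}]\label{Thm:Strong}
For every discrete memoryless two-way wiretap channel, the region of Theorem \ref{Thm:Main} is achievable with strong individual secrecy.
\end{Theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{App:Strong}.
\end{IEEEproof}

\section{Degraded Gaussian two-way wiretap channel}\label{Sec:Gauss}

Let $Y_1$, $Y_2$ and $Z$ equal $X_1+X_2$ plus independent zero-mean Gaussian noises of positive variances $\sigma_1^2$, $\sigma_2^2$ and $\sigma_e^2$, where $\sigma_e^2>\max\{\sigma_1^2,\sigma_2^2\}$. The inputs obey the average power constraints $\frac1n\E\|\bX_i\|^2\le P_i$, with $P_i>0$. According to \cite[Theorem 5]{QDT}, the individual secrecy capacity region is the rectangle
\begin{equation}\label{Eq:Gauss}
0\le R_1\le\frac12\log\frac{(P_1+\sigma_2^2)(P_2+\sigma_e^2)}{\sigma_2^2(P_1+P_2+\sigma_e^2)},\qquad
0\le R_2\le\frac12\log\frac{(P_2+\sigma_1^2)(P_1+\sigma_e^2)}{\sigma_1^2(P_1+P_2+\sigma_e^2)}.
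\end{equation}
Only the direct part holds in this generality.

\begin{Theorem}\label{Thm:Gauss}
For the above channel with average power constraints:
\begin{enumerate}
\item every pair satisfying \eqref{Eq:Gauss} is achievable with weak individual secrecy;
\item if $\sigma_1^2=\sigma_2^2=4$, $\sigma_e^2=5$ and $P_1=P_2=1$, then $R_1=R_2=\frac14\log\frac76$ is also achievable with weak individual secrecy, and it violates both upper bounds in \eqref{Eq:Gauss}.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{App:Gauss}.
\end{IEEEproof}

\begin{Remark}
The converse in \cite{QDT} uses the inequality $h(\bZ)\ge\frac n2\log\big(2\pi e(P_1+P_2+\sigma_e^2)\big)$. The power constraints imply only the reverse inequality. Our example uses time sharing between two power levels. That this can enlarge a secrecy region under cost constraints is known; see \cite[Section II-C]{HC}.
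\end{Remark}

\section{Conclusion}\label{Sec:Conclusion}

The individual secrecy inner bound for the discrete memoryless two-way wiretap channel follows from one estimate on the unsent words of a single random codebook. The estimate is applied with three different states: the receiver's own input, the other user's codebook, and the other user's codeword. A variation gives strong secrecy. For the degraded Gaussian channel the argument achieves the rectangle \eqref{Eq:Gauss}, which can be strictly smaller than the capacity region. We have not determined that capacity region.

\appendices

\section{Proof of Theorem \ref{Thm:Main}}\label{App:Main}

For non-negative random variables $F,G$ depending on $n$, write
\[
F\lesssim G\quad\text{if}\quad \Pr\{F>2^{n\delta}G\}\to0\ \text{ for every }\delta>0 .
\]
This relation is transitive and ignores positive constant factors. Two such relations can be added, and both sides can be multiplied by the same non-negative random variable. Markov's inequality gives, for any random variable $T$,
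\begin{equation}\label{Eq:Markov}
F\lesssim\E[F\,|\,T],
\end{equation}
since the exceptional probability is at most $2^{-n\delta}$. In the following lemma, everything may depend on $n$.

\begin{Lemma}\label{Lem}
Let the words $v(1),\dots,v(N)$, each of law $\mu$, a uniform index $J\in[1:N]$ and a state $S$ be mutually independent. Given these, draw $B$ from a channel $q(\,\cdot\,|v(J),S)$. Put $q(b|s)=\sum_v\mu(v)q(b|v,s)$. Then
\[
\frac1N\sum_{j\ne J}q(B|v(j),S)\lesssim q(B|S).
\]
\end{Lemma}
\begin{IEEEproof}
Given $T=(J,v(J),S,B)$, every $v(j)$ with $j\ne J$ still has law $\mu$. So the left side has conditional mean $(1-1/N)\,q(B|S)$, and \eqref{Eq:Markov} applies.
\end{IEEEproof}

Fix $p$ as in \eqref{Eq:p}, a pair $(R_1,R_2)\in\mathcal R(p)$, and $\epsilon>0$.

\subsubsection{Codebook generation}
For $i=1,2$, let
\[
M_i=\lceil2^{n(R_i-3\epsilon)}\rceil,\qquad L_i=\lceil2^{n(I_i-R_i+2\epsilon)}\rceil,\qquad N_i=M_iL_i .
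\]
The codebook $\cC_i$ consists of words $\bu_i(j)$, indexed by $j=(w,l)\in[1:M_i]\times[1:L_i]$ and drawn from $p(\bu_i)$. All words of $\cC=(\cC_1,\cC_2)$ are independent. Since $N_2\ge2^{n(I_2-\epsilon)}$, the conditions \eqref{Eq:Two} give
\begin{equation}\label{Eq:Sizes}
L_1\ge2^{n(I(U_1;Z)+\epsilon)},\qquad L_1N_2\ge2^{n(I(U_1,U_2;Z)+\epsilon)}.
\end{equation}

\subsubsection{Encoding}
User $i$ draws $K_i$ uniformly from $[1:L_i]$, sets $J_i=(W_i,K_i)$ and $\bU_i=\bu_i(J_i)$, and sends $\bX_i\sim p(\,\cdot\,|\bU_i)$. Probabilities below include the choice of $\cC$. Thus $(\bU_1,\bU_2,\bX_1,\bX_2,\bY_1,\bY_2,\bZ)$ is i.i.d.\ with law $p$. The weak law of large numbers, applied to the log-likelihood ratios, gives
\begin{gather}
p(\bY_2|\bX_2)\lesssim2^{-nI_1}p(\bY_2|\bU_1,\bX_2),\label{Eq:LLN1}\\
p(\bZ|\bU_1)\lesssim2^{nI(U_1;Z)}p(\bZ),\qquad p(\bZ|\bU_1,\bU_2)\lesssim2^{nI(U_1,U_2;Z)}p(\bZ).\label{Eq:LLN2}
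\end{gather}

\subsubsection{Decoding}
User 2 finds an index $j=(w,l)$ that maximizes $p(\bY_2|\bu_1(j),\bX_2)$, and outputs $w$. User 1 decodes symmetrically. We analyse $W_1$; exchanging the users gives the same conclusions for $W_2$.

\subsubsection{Reliability analysis}
If $M_1=1$, there is nothing to decode. Otherwise the exponents defining $M_1$ and $L_1$ are both positive, so $N_1\le4\cdot2^{n(I_1-\epsilon)}$. Apply Lemma \ref{Lem} to $\cC_1$, with state $\bX_2$ and output $\bY_2$, and then use \eqref{Eq:LLN1}:
\[
\sum_{j\ne J_1}p(\bY_2|\bu_1(j),\bX_2)\ \lesssim\ N_1\,p(\bY_2|\bX_2)\ \lesssim\ 2^{-n\epsilon}p(\bY_2|\bU_1,\bX_2).
\]
With probability tending to one, the sent word is therefore more likely than all the others together. Hence $\Pr\{\hat W_1\ne W_1\}\to0$.

\subsubsection{Individual secrecy analysis}
Given $\cC_2$, the channel from the word of user 1 to the eavesdropper, and its output law, are
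\[
P(\bz|\bu_1,\cC_2)=\frac1{N_2}\sum_jp(\bz|\bu_1,\bu_2(j)),\qquad
P(\bz|\cC_2)=\sum_{\bu_1}p(\bu_1)P(\bz|\bu_1,\cC_2).
\]
The laws of $\bZ$ given $(W_1,\cC)$ and given $\cC$ are
\[
P(\bz|w,\cC)=\frac1{L_1}\sum_lP(\bz|\bu_1(w,l),\cC_2),\qquad
P(\bz|\cC)=\frac1{M_1}\sum_wP(\bz|w,\cC).
\]
Separating the sent word from the others in each sum, we obtain
\begin{align*}
P(\bZ|W_1,\cC)
&\stackrel{(a)}{\lesssim}P(\bZ|\cC_2)+\frac{P(\bZ|\bU_1,\cC_2)}{L_1}\\
&\stackrel{(b)}{\lesssim}P(\bZ|\cC_2)+\frac{p(\bZ|\bU_1)}{L_1}+\frac{p(\bZ|\bU_1,\bU_2)}{L_1N_2}\\
&\stackrel{(c)}{\lesssim}P(\bZ|\cC_2)+p(\bZ)\\
&\stackrel{(d)}{\lesssim}P(\bZ|\cC),
\end{align*}
where
\begin{itemize}
\item[$(a)$] is Lemma \ref{Lem} for the $L_1$ words $\bu_1(W_1,\cdot)$, with index $K_1$, state $\cC_2$ and output $\bZ$;
\item[$(b)$] is Lemma \ref{Lem} for the $N_2$ words of $\cC_2$, with index $J_2$, state $\bU_1$ and output $\bZ$;
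\item[$(c)$] follows from \eqref{Eq:Sizes} and \eqref{Eq:LLN2};
\item[$(d)$] follows from \eqref{Eq:Markov}, because
\[
\E\left[\frac{P(\bZ|\cC_2)+p(\bZ)}{P(\bZ|\cC)}\,\middle|\,\cC\right]\le\sum_{\bz}\big(P(\bz|\cC_2)+p(\bz)\big)=2 .
\]
\end{itemize}
So the ratio $\Lambda=P(\bZ|W_1,\cC)/P(\bZ|\cC)$ satisfies $\Lambda\lesssim1$. Also $\Lambda\le M_1$ always, and $\log M_1=O(n)$. For every $\delta>0$ it follows that
\[
I(W_1;\bZ|\cC)=\E\log\Lambda\le n\delta+\Pr\{\Lambda>2^{n\delta}\}\log M_1=n\delta+o(n).
\]
Hence $\frac1nI(W_1;\bZ|\cC)\to0$.

\subsubsection{Secrecy rate analysis}
The sum of the two error probabilities and the two leakage rates, averaged over $\cC$, tends to zero. For each $n$, fix codebooks for which this sum is at most its average. These codes achieve $(|R_1-3\epsilon|^+,|R_2-3\epsilon|^+)$. Letting $\epsilon\to0$ and using Remark \ref{Rem:Convex} proves the theorem. \hfill$\blacksquare$

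\section{Proof of Theorem \ref{Thm:Strong}}\label{App:Strong}

Use the code of Appendix \ref{App:Main}. Let $\theta=2^{-n\epsilon/2}$ and $Q(\bz)=(1-\theta)P(\bz|\cC_2)+\theta p(\bz)$, and put
\[
F_1=\frac{p(\bZ|\bU_1)}{\theta L_1p(\bZ)},\qquad F_2=\frac{p(\bZ|\bU_1,\bU_2)}{\theta L_1N_2p(\bZ)} .
\]
Then
\begin{align*}
I(W_1;\bZ|\cC)
&\stackrel{(a)}{\le}\E\log\frac{P(\bZ|W_1,\cC)}{Q(\bZ)}
\stackrel{(b)}{\le}\E\log\left(\frac1{1-\theta}+\frac{P(\bZ|\bU_1,\cC_2)}{\theta L_1p(\bZ)}\right)\\
&\stackrel{(c)}{\le}\E\log\left(\frac1{1-\theta}+F_1+F_2\right)
\le\log\frac1{1-\theta}+\sum_{k=1}^2\E\log(1+F_k).
\end{align*}
Here $(a)$ holds because $D(P(\cdot|\cC)\|Q)\ge0$. Steps $(b)$ and $(c)$ are Jensen's inequality given $(K_1,\bU_1,\cC_2,\bZ)$ and given $(J_2,\bU_2,\bU_1,\bZ)$, respectively, with the conditional mean found in the proof of Lemma \ref{Lem}. Step $(b)$ also bounds $Q$ below by each of its two summands.

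By \eqref{Eq:Sizes}, $\log F_k$ is at most a sum of $n$ independent copies of a bounded variable $\xi_k$ of mean $-\epsilon/2$. For small $s\in(0,1]$ we have $\E2^{s\xi_k}<1$, since this function of $s$ equals 1 and has negative derivative at $s=0$. The inequality $\ln(1+t)\le t^s/s$ now gives
\[
\E\ln(1+F_k)\le\tfrac1s\big(\E2^{s\xi_k}\big)^n\to0 .
\]
Thus $I(W_1;\bZ|\cC)\to0$, and likewise for $W_2$. The last step of Appendix \ref{App:Main}, with unnormalized leakages, finishes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm:Gauss}}\label{App:Gauss}

\subsection{Proof of the achievability}
Take $U_i=X_i\sim\mathcal N(0,P_i')$ with $0<P_i'<P_i$. The log-likelihood ratios in \eqref{Eq:LLN1} and \eqref{Eq:LLN2} are integrable, so the analysis of Appendix \ref{App:Main} holds with densities in place of probabilities. The power of the random code of user $i$ is $\frac1{nN_i}\sum_j\|\bu_i(j)\|^2$, which tends to $P_i'$ in probability. The sum of the error probabilities and leakage rates tends to zero in mean, and hence in probability. So the codebooks can be selected to meet both power constraints as well.

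Write $g(x)=\frac12\log(1+x)$. Since
\[
I(U_2;Z|U_1)=g(P_2'/\sigma_e^2)\le g(P_2'/\sigma_1^2)=I_2,
\]
the first line of \eqref{Eq:Region} becomes
\[
R_1\le g\Big(\frac{P_1'}{\sigma_2^2}\Big)-g\Big(\frac{P_1'}{P_2'+\sigma_e^2}\Big),
\]
and the right side is positive. The second line is symmetric. Letting $P_i'\uparrow P_i$ gives \eqref{Eq:Gauss}.

\subsection{A counterexample to the converse}
For the stated parameters, both upper bounds in \eqref{Eq:Gauss} equal
\[
\frac12\log\frac{5\cdot6}{4\cdot7}=\frac14\log\frac{225}{196}.
\]
With power 2 for each user, the first part gives codes in which both rates tend to $\frac12\log\frac{6\cdot7}{4\cdot9}=\frac12\log\frac76$. Use such a code in the first $\lfloor n/2\rfloor$ channel uses, and let both users send zero afterwards. Each user then has average power at most 1. The later outputs are independent noise, so they change neither the error probability nor the leakage. Both rates tend to $\frac14\log\frac76$. Finally $\frac76>\frac{225}{196}$, because $1372>1350$. \hfill$\blacksquare$

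\end{document}
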